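\documentclass{article}
\usepackage{natbib,fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Sum}{\mathrm{sum}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\RD}{\texttt{RandDecoys}}

\title{On the Cost of Composition under Pure Differential Privacy}
\author{Claude}
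\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy cost of $k$ adaptive computations grows like $\sqrt{k\log(1/\delta)}$ under approximate differential privacy, but linearly in $k$ when $\delta=0$. We show that the square root is attainable with $\delta=0$. The only change to the algorithm is that, with a small probability $\beta$, random ``decoy'' records are planted in its input. For a universe of $N$ possible records, this makes every adaptive composition of Gaussian, exponential and (suitably implemented) sparse-vector mechanisms for linear queries purely private, with $\ln(2N/\beta)$ in the role of $\ln(1/\delta)$. The leading constant of the transformation is optimal. A variant applies to arbitrary purely private algorithms that are run on subsamples.

As a consequence, $k$ adaptive counting queries can be answered under pure privacy with noise $O(\sqrt{k\log N}/\eps)$, in time polynomial in the length of a record. In time polynomial in $N$, they can be answered to accuracy $\alpha$ from $O(\log N\log k/(\eps\alpha^2))$ records. This is optimal, and improves the $1/\alpha^3$ bound of purely private multiplicative weights.
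\end{abstract}

\section{Introduction}

An algorithm that handles sensitive records is differentially private if the presence of any one record barely changes the distribution of its output. Call two datasets \emph{neighboring} if one is obtained from the other by adding a record.

\begin{definition}[\citealp{DMNS06}]
An algorithm $\A$ is $(\eps,\delta)$-\emph{differentially private} if $\Pr[\A(x)\in F]\le e^{\eps}\Pr[\A(x')\in F]+\delta$ for all neighboring $x,x'$ and all events $F$. The case $\delta=0$ is called \emph{pure} privacy, and we then say that $\A$ is $\eps$-private.
\end{definition}

Most private algorithms are assembled from many small steps, and their accuracy depends on how the costs of these steps add up. A sequence of $k$ steps, each $\eps_0$-private, is $k\eps_0$-private. The advanced composition theorem \citep{DRV10} lowers this to roughly $\eps_0\sqrt{2k\ln(1/\delta)}$, at the price of a positive $\delta$.

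\citet{SS21} showed that an algorithm can beat these rules by editing its own input. Their learner for axis-aligned rectangles deletes the points that become ``exposed'', and so pays for only a few of its steps. They suggested looking for similar savings elsewhere. Their method, like those of \citet{GLMRT10}, \citet{CLNSS23} and \citet{GKKMS24}, relies on each record mattering in only a few steps. We study the opposite case, in which every record matters in every step, and we do so in the model where composition is most expensive.

\begin{question}
Is there an advanced composition theorem for pure differential privacy?
\end{question}

If the steps must be run exactly as given, the answer is no: the bound $k\eps_0$ is tight \citep{KOV15}. We show that the answer changes once the input may be edited, and that for the standard mechanisms it is enough to edit it rarely.

\subsection{Existing and New Results}

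Let $U$ be the universe of possible records and let $N=|U|$, so that a record has $\log N$ bits. The usual benchmark for composition is answering $k$ counting queries on $n$ records. In this discussion we suppress failure probabilities.

Under pure privacy, the Laplace mechanism has error $k/\eps$ per query. \citet{HT10} showed that for $\log N\le k\le\sqrt N$ the optimal error is $\Theta(\sqrt{k\log N}/\eps)$. Their mechanism needs all queries in advance, and samples from a polytope with up to $2N$ vertices. To our knowledge, nothing substantially better than $k/\eps$ was known for arbitrary queries in time polynomial in $\log N$.

When $k$ is very large, one asks how many records suffice for error $\alpha n$. Private multiplicative weights \citep{HR10} handles adaptive queries, and its sample complexity scales as $1/\alpha^2$ when $\delta>0$. With $\delta=0$ it needs $O(\log N\log k/(\eps\alpha^3))$ records \citep{DR14}, precisely because advanced composition is unavailable. The lower bound, for $k$ and $N$ large enough, is $\Omega(\log N\log k/(\eps\alpha^2))$ \citep{Hardt11}. \citet{NU21} posed closing this gap as an open problem. For queries known in advance, \citet{Nikolov23} obtained the $1/\alpha^2$ rate for average error, and \citet{Fitz26} obtained it for maximum error with an inefficient mechanism. Neither construction is interactive.

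Our main result is a general theorem that removes the common cause of these limitations.

\begin{theorem}[informal]\label{thm:inf1}
Consider an interactive algorithm made of $k$ adaptively chosen steps. Each step applies the Gaussian mechanism, the exponential mechanism, or a version of the sparse vector technique to linear queries, at noise scale $1/\eps_0$. Changing the input of the algorithm on an event of probability $\beta$ makes it purely private, with
\[
\eps=O\Big(\eps_0\sqrt{k\log(N/\beta)}\Big).
\]
\end{theorem}

The change does not depend on the queries, and it adds almost nothing to the running time. The constant that we obtain for Gaussian steps cannot be improved by any purely private algorithm, even an inefficient and non-interactive one (Appendix~\ref{app:lower}).

Theorem~\ref{thm:inf1} is false for arbitrary $\eps_0$-private steps (Appendix~\ref{app:barrier}). However, the square-root saving does extend to arbitrary steps that can work with a random sample of the data, as learning algorithms can.

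\begin{theorem}[informal]\label{thm:inf2}
Any $k$ adaptively chosen $1$-private algorithms, each needing a sample of $m$ records, can be run as black boxes on one dataset of size $\tilde O(m\sqrt{k\log N}/\eps)$, so that the whole interaction is $\eps$-private.
\end{theorem}

Basic composition requires about $mk/\eps$ records here. For counting queries we get the following.

\begin{theorem}[informal]\label{thm:inf3}
Under pure privacy, $k$ adaptively chosen counting queries can be answered
\begin{enumerate}
\item[(a)] with noise of magnitude $O(\sqrt{k\log N}/\eps)$, in time $\mathrm{poly}(n,k,\log N)$;
\item[(b)] with maximum error $\alpha n$ from $n=O(\log N\log k/(\eps\alpha^2))$ records, in time $\mathrm{poly}(n,k,N)$.
\end{enumerate}
\end{theorem}

Part (a) raises the number of arbitrary queries that can be answered efficiently with pure privacy from about $n$ to about $n^2/\log N$. If one-way functions exist, $n^{2+o(1)}$ queries are infeasible even with $\delta>0$ \citep{Ullman13}. Part (b) matches the lower bound for non-adaptive queries. All of these results improve on basic composition only when the number of steps exceeds $\log N$, and for fewer steps the linear cost is unavoidable (Appendix~\ref{app:infinite}).

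\subsection{Baseline Construction using Composition}

Suppose that we answer each of $k$ counting queries with Gaussian noise of standard deviation $\sigma$. The privacy loss of a record is then normally distributed with variance at most $k/\sigma^2$, so $\sigma\approx\sqrt k/\eps$ suffices for a typical transcript. The difficulty lies in the rare transcripts whose noise lines up with some record $v$. These are far more likely when $v$ is present than when it is absent. Borrowing the term of \citet{SS21}, we say that they \emph{expose} $v$. Approximate privacy charges such transcripts to $\delta$. For pure privacy, each of them must be made about as likely without $v$ as with it. Two natural ways of doing so fail.

\paragraph{Failed Attempt \#1.}
With probability $\beta$, output a uniformly random transcript (see \citealp{LWMW25}, for refinements). If transcripts have $\ell$ bits, each gains probability $\beta2^{-\ell}$, which absorbs a $\delta$ of that order. But $\ell\ge k$, and advanced composition with $\delta=2^{-k}$ is no better than basic composition.

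\paragraph{Failed Attempt \#2.}
There are far fewer records than transcripts, so let us randomize the input instead. With probability $\beta$, raise or lower the count of a random record by one, and repeat. This makes \emph{every} algorithm $L$-private for $L=\ln(2N/\beta)$, which is useless. Changing the count by $h$ gives the same bound $L$ for datasets that differ in $h$ copies of a record. That is a loss of only $L/h$ per copy, on average. Unfortunately, it says nothing about neighboring datasets: an algorithm that publishes all counts modulo $h$ is unaffected by the change.

\subsection{Our Solution -- A Technical Overview}

We keep the algorithm of the second attempt, and refer to the planted records as \emph{decoys}. What is missing is a converse to group privacy, stating that a transcript that points to one copy of $v$ points much more strongly to $h$ copies.

Fix a transcript, and let $\ell_j$ be the increase in its log-likelihood when a $(j+1)$st copy of $v$ is added. We say that an algorithm has \emph{curvature} at most $\kappa$ if always $\ell_{j+1}\ge\ell_j-\kappa$. The analysis rests on two facts.

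\begin{lemma}[informal]
Each step in Theorem~\ref{thm:inf1} has curvature $O(\eps_0^2)$, and curvature adds up under adaptive composition.
\end{lemma}

Thus curvature accumulates like the variance of the privacy loss in concentrated privacy \citep{BS16}. Unlike a variance bound, it constrains \emph{every} transcript, however unlikely.

\begin{lemma}[informal]
Planting decoys does not increase the curvature.
\end{lemma}

Now consider the algorithm with decoys. The decoys give $\ell_0+\dots+\ell_{h-1}\le L$, and curvature gives $\ell_j\ge\ell_0-j\kappa$. Therefore $\ell_0\le L/h+\kappa h/2$, which equals $\sqrt{2\kappa L}$ for the best $h$. Intuitively, a transcript that would have exposed $v$ is now better explained by a decoy than by the real record.

Several ingredients have precedents. The last calculation is a discrete form of Landau's inequality, which bounds a derivative in terms of a function and its second derivative. The closest earlier work that we know of is that of \citet{Fitz26}. It replaces the likelihood of a multiplicative-weights transcript by an envelope over nearby datasets, and bounds the envelope using sparse reweightings of the data. Mixtures of shifted Gaussians were used for a single query, with $\delta>0$, by \citet{LSW26}. In Theorem~\ref{thm:inf2} we turn a one-sided guarantee into a two-sided one by subsampling, as in \citet{GKKMS24}. Our sparse vector test is the one with Gumbel noise, which also appears in \citet{CNN23}.

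\section{Preliminaries}

\paragraph{Notations.}
The universe $U$ has size $N\ge2$. A dataset is a histogram $x\in\N^U$ of size $|x|=\sum_vx_v$, and $e_v$ is the dataset consisting of the record $v$. Thus $x$ and $x+e_v$ are neighbors. (For replacing a record, double $\eps$.) We also use signed histograms $x\in\Z^U$. For $q:U\to\R^d$, the \emph{linear query} $q$ has value $\ip qx=\sum_vx_vq(v)$, which makes sense for signed $x$ too. It is a \emph{counting query} if $q:U\to[0,1]$. The random dataset $\Sub_\tau(x)$ keeps each of the $|x|$ records independently with probability $\tau$. Running times assume exact real arithmetic, and that we can sample from $U$ and evaluate queries efficiently.

An interactive algorithm is $\eps$-private if, for every analyst, the transcript of the interaction is an $\eps$-private function of the dataset. By conditioning on the analyst's coins, we may assume that the analyst is deterministic. The \emph{likelihood} $p_x(y)$ is the probability of the transcript $y$ on input $x$. For continuous outputs it is the density with respect to a measure that does not depend on $x$. There are countably many inputs, so null sets can be ignored.

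\begin{fact}\label{fact:lse}
Let $F(z)=\ln\sum_ic_ie^{b_iz}$, where the sum is finite, $c_i>0$, and the $b_i$ lie in an interval of length $r$. Then
\[
F(1)+F(-1)-2F(0)\le r^2/4
\qquad\text{and}\qquad
F(z)\le F(0)+zF'(0)+r^2z^2/8.
\]
\end{fact}

Both inequalities hold because $F''(z)$ is the variance of a distribution on the $b_i$, and so is at most $r^2/4$.

\section{The Algorithm}

Our transformation applies to algorithms with the following property.

\begin{definition}[Curvature]
Let $\A$ be a possibly interactive algorithm whose inputs range over $\Z^U$ or over $\N^U$. It has \emph{curvature at most $\kappa$ at $v$} if
\[
p_x(y)^2\le e^{\kappa}\,p_{x-e_v}(y)\,p_{x+e_v}(y)
\]
for every analyst, every transcript $y$, and every $x$ such that $x-e_v$ is a valid input. It has \emph{curvature at most $\kappa$} if this holds at every $v\in U$.
\end{definition}

The transformation, \RD, is given in Algorithm~\ref{alg:main}. Its two-sided mode requires $\A$ to accept signed histograms. Its one-sided mode only adds records.

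\begin{algorithm}[h]
\caption{\RD}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} A histogram $x$, and parameters $\kappa>0$ and $\beta\in(0,1)$.
\STATE {\bf Tool used:} An algorithm $\A$ of curvature at most $\kappa$, on $\Z^U$ (two-sided mode) or on $\N^U$ (one-sided mode).
\STATE Let $\Sigma=\{+1,-1\}$ in the two-sided mode, and $\Sigma=\{+1\}$ in the one-sided mode
\STATE Let $L=\ln(2N/\beta)$ and $h=\lceil\sqrt{2L/\kappa}\,\rceil$
\WHILE{a fresh coin with heads probability $\beta$ lands heads}
\STATE Draw $v\in U$ and $s\in\Sigma$ uniformly at random
\STATE $x\leftarrow x+s\,h\,e_v$
\ENDWHILE
\STATE Run $\A$ on $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If $\A$ has curvature at most $\kappa$ on $\Z^U$, then two-sided \RD\ is $\eps$-private for
\[
\eps=\sqrt{2\kappa\ln(2N/\beta)}.
\]
With probability at least $1-\beta$, it runs $\A$ on the unmodified input.
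\end{theorem}

Theorem~\ref{thm:inf1} follows by combining this with the next two lemmas.

\begin{lemma}[Composition]\label{lem:comp}
Suppose that the transcript of $\A$ consists of segments $y_1,y_2,\dots$. Segment $y_j$ is produced from $x$, with fresh coins, by an algorithm that is determined by $y_{<j}$ and has curvature at most $\kappa_j(v,y_{<j})$ at $v$. If $\sum_j\kappa_j(v,y_{<j})\le\kappa$ for all $v$ and $y$, then $\A$ has curvature at most $\kappa$.
\end{lemma}

\begin{lemma}[Basic steps]\label{lem:steps}
The first three algorithms below are defined on $\Z^U$, and the fourth on $\N^U$.
\begin{enumerate}
\item \emph{Gaussian mechanism.} For $q:U\to\R^d$, releasing $\ip qx+\mathcal N(0,\sigma^2I)$ has curvature at most $\|q(v)\|_2^2/\sigma^2$ at $v$.
\item \emph{Exponential mechanism} \citep{MT07}. For finitely many counting queries $q_i$, choosing $i$ with probability proportional to $e^{\eps_0\ip{q_i}x}$ has curvature at most $\eps_0^2/4$.
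\item \emph{Sparse vector.} The algorithm receives a finite stream of tests $\psi_t(x)=\ip{q_t}x-c_t$, where $q_t:U\to[-1,1]$ and $c_t\in\R$. Let $w_t=e^{\eps_0\psi_t(x)}$ and $W_t=1+w_1+\dots+w_t$. At test $t$ it \emph{fires} and stops with probability $w_t/W_t$, and otherwise continues. The whole run has curvature at most $2\eps_0^2$.
\item \emph{Any subsampled algorithm.} If $\B$ is $1$-private and $\tau\le1/4$, then $\B(\Sub_\tau(x))$ has curvature at most $16\tau^2$.
\end{enumerate}
\end{lemma}

\begin{remark}
For Gaussian steps of total curvature $\kappa$, the usual analysis gives $\eps=\kappa/2+\sqrt{2\kappa\ln(1/\delta)}$ \citep{BS16}. Theorem~\ref{thm:main} essentially replaces $\ln(1/\delta)$ by the length of one record. This covers full-batch noisy gradient descent with clipped gradients, for any loss and any number of parameters. Also, Lemma~\ref{lem:comp} keeps a separate account for each record, in the spirit of \citet{SS21} and \citet{FZ21}. A record pays nothing for steps that ignore it.
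\end{remark}

Here are the formal versions of Theorems~\ref{thm:inf2} and~\ref{thm:inf3}.

\begin{theorem}\label{thm:general}
Let $\eps,\beta\in(0,1)$ and $\lambda=\eps/\sqrt{128k\ln(2N/\beta)}$. There is an efficient randomized map from $x$ to datasets $R_1,\dots,R_k$ with the following properties.
\begin{enumerate}
\item[(a)] For any adaptively chosen $1$-private algorithms $\B_1,\dots,\B_k$, releasing $\B_1(R_1),\dots,\B_k(R_k)$ is $\eps$-private.
\item[(b)] Conditioned on an event of probability $1-\beta$ that does not depend on $x$, each $R_j$ is distributed as $\Sub_\lambda(x)$.
\end{enumerate}
Consequently, suppose that $k$ fixed algorithms each take $m$ records and are $1$-private with respect to replacing a record, and that the $j$th fails with probability at most $\beta_j$ on an i.i.d.\ sample from $\mathcal P$. Then an $\eps$-private algorithm solves all $k$ tasks from $n\ge8(m+\ln(k/\beta))/\lambda$ i.i.d.\ records, with failure probability at most $2\beta+\sum_j\beta_j$.
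\end{theorem}

\begin{theorem}\label{thm:queries}
Let $\eps\in(0,1]$, $\alpha,\beta\in(0,1/2]$ and $L'=\ln(4N/\beta)$. There are $\eps$-private algorithms that answer $k$ adaptive counting queries with the following guarantees on datasets of size $n$.
\begin{enumerate}
\item[(a)] With probability $1-\beta$, every error is at most $2\sqrt{kL'\ln(4k/\beta)}/\eps$. Each query is evaluated on $n+O(1)$ records in expectation.
\item[(b)] If $n\ge14L'\ln(10k/\beta)/(\eps\alpha^2)$, then with probability $1-\beta$ every error is at most $\alpha n$. The expected running time is $\mathrm{poly}(n,k,N)$.
\end{enumerate}
\end{theorem}

In part (b), $n$ is a parameter of the algorithm, and privacy holds for inputs of every size. All of the privacy claims are derived from the following lemma. We prove it in Section~\ref{sec:privacy}, and turn to accuracy in Section~\ref{sec:utility}.

\begin{lemma}\label{lem:privacy}
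Let $P_x(y)$ be the likelihood of \RD, in either mode. For every analyst, valid input $x$, record $v$, sign $s\in\Sigma$ and transcript $y$,
\[
P_{x+se_v}(y)\le e^{\sqrt{2\kappa L}}\,P_x(y).
\]
\end{lemma}

\section{Privacy Analysis}\label{sec:privacy}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Let $Z$ be the total vector that the loop adds to the input. Its distribution does not depend on $x$, and
\[
P_x(y)=\E_Z\big[p_{x+Z}(y)\big],
\]
where $p$ is the likelihood of $\A$. Put $g(j)=P_{x+jse_v}(y)$ for $j=0,\dots,h$. In the one-sided mode $s=1$ and $Z\ge0$, so every histogram below is a valid input. We prove three statements, which together give the lemma.
\begin{enumerate}
\item[(i)] $g(h)\le e^Lg(0)$.
\item[(ii)] $g(j)^2\le e^\kappa g(j-1)g(j+1)$ for $0<j<h$.
\item[(iii)] Every nonnegative sequence satisfying (i) and (ii) has $g(1)\le e^{\sqrt{2\kappa L}}g(0)$.
\end{enumerate}

\emph{Proof of (i).} Run \RD\ on $x$. With probability $\beta/(|\Sigma|N)\ge e^{-L}$, the first coin lands heads and the pair $(v,s)$ is drawn. From that point the execution is distributed exactly as a new execution on $x+she_v$. Hence $P_x(y)\ge e^{-L}P_{x+she_v}(y)$.

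\emph{Proof of (ii).} Let $x'=x+jse_v$. By the curvature of $\A$ and the Cauchy--Schwarz inequality,
\[
P_{x'}(y)\le e^{\kappa/2}\,\E_Z\sqrt{p_{x'-e_v+Z}(y)\,p_{x'+e_v+Z}(y)}
\le e^{\kappa/2}\sqrt{P_{x'-e_v}(y)\,P_{x'+e_v}(y)}.
\]

\emph{Proof of (iii).} We may assume that $g(1)>0$. Then all of $g(0),\dots,g(h)$ are positive, by (i) if $h=1$ and by repeated use of (ii) otherwise. Let $\ell_j=\ln(g(j+1)/g(j))$. By (ii), $\ell_j\ge\ell_{j-1}-\kappa$, so $\ell_j\ge\ell_0-j\kappa$. By (i),
\[
L\ge\sum_{j=0}^{h-1}\ell_j\ge h\ell_0-\frac{\kappa h(h-1)}2.
\]
Since $h-1<\sqrt{2L/\kappa}\le h$, we conclude that
\[
\ell_0\le\frac Lh+\frac{\kappa(h-1)}2\le\sqrt{\kappa L/2}+\sqrt{\kappa L/2}=\sqrt{2\kappa L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:privacy} to $x$ with $s=1$, and to $x+e_v$ with $s=-1$. This bounds the likelihood ratio in both directions by $e^\eps$. The input is unchanged if the first coin lands tails.
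\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We have $p_x(y)=\prod_jp_x(y_j\mid y_{<j})$. For a fixed $y$, the algorithm that produces segment $j$ is the same for the inputs $x-e_v$, $x$ and $x+e_v$. Multiply the curvature inequalities of the segments.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
In the first three cases the likelihoods are positive, so it suffices to bound the second difference $G(1)+G(-1)-2G(0)$ of $G(z)=-\ln p_{x+ze_v}(y)$.

\emph{Gaussian mechanism.} Here $G$ is a quadratic with leading coefficient $\|q(v)\|_2^2/(2\sigma^2)$.

\emph{Exponential mechanism.} Up to an affine function, $G(z)$ is $\ln\sum_ie^{\eps_0\ip{q_i}x}e^{\eps_0q_i(v)z}$. Apply Fact~\ref{fact:lse} with $r=\eps_0$.

\emph{Sparse vector.} Until the algorithm fires, its responses are all the same, so the analyst's tests form a fixed sequence. With $W_0=1$,
\begin{equation}\label{eq:svt}
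\Pr[\text{tests $1,\dots,t$ do not fire}]=\prod_{i\le t}\frac{W_{i-1}}{W_i}=\frac1{W_t},
\qquad
\Pr[\text{test $t$ fires}]=\frac{w_t}{W_{t-1}W_t}.
\end{equation}
As a function of $z$, the term $\ln w_t$ is affine. By Fact~\ref{fact:lse} with $r=2\eps_0$, each $\ln W_i$ has second difference at most $\eps_0^2$. At most two such terms occur in $G$.

\emph{Subsampled algorithm.} Fix $x\in\N^U$, $v$ and $y$. For $i=0,1,2$, let $a_i$ be the likelihood of $y$ under $\B(\Sub_\tau(x)+ie_v)$, and let $b_i$ be its likelihood under $\B(\Sub_\tau(x+ie_v))$. Then
\[
b_0=a_0,\qquad b_1=(1-\tau)a_0+\tau a_1,\qquad b_2=(1-\tau)^2a_0+2\tau(1-\tau)a_1+\tau^2a_2.
\]
Privacy of $\B$ gives $a_0\ge a_1/e$, and hence $b_1\ge a_1/e$. Therefore
\[
b_1^2-b_0b_2=\tau^2(a_1^2-a_0a_2)\le e^2\tau^2b_1^2.
\]
We have $e^2\tau^2\le1/2$, and $1-u\ge e^{-2u}$ on $[0,1/2]$. So $b_0b_2\ge e^{-2e^2\tau^2}b_1^2\ge e^{-16\tau^2}b_1^2$.
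\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Let $\eta=\eps/2$ and $\tau=1/\sqrt{32kL}\le1/4$. The map has three stages.
\begin{enumerate}
\item Replace $x$ by $\Sub_\eta(x)$.
\item Plant decoys in the one-sided mode with $\kappa=1/(2L)$, obtaining a dataset $\tilde x$.
\item Let $R_1,\dots,R_k$ be independent draws of $\Sub_\tau(\tilde x)$.
\end{enumerate}
By Lemmas~\ref{lem:comp} and~\ref{lem:steps}, the interaction has curvature at most $16k\tau^2=\kappa$ as a function of $\tilde x$. Let $P$ be the likelihood of the procedure without the first stage. Lemma~\ref{lem:privacy} gives $P_{x'+e_v}(y)\le e\cdot P_{x'}(y)$ for every dataset $x'$.

Let $Q_x(y)=\E[P_{\Sub_\eta(x)}(y)]$ be the likelihood of the full procedure. Conditioning on whether the additional record survives the first stage,
\[
Q_{x+e_v}(y)=(1-\eta)\,Q_x(y)+\eta\,\E\big[P_{\Sub_\eta(x)+e_v}(y)\big].
\]
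The last expectation lies between $0$ and $e\cdot Q_x(y)$. Since $1-\eta\ge e^{-\eps}$ and $1+(e-1)\eta\le e^{\eps}$, the procedure is $\eps$-private.
\end{proof}

\section{Utility}\label{sec:utility}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:general}]
With probability $1-\beta$ no decoy is planted. In that case $R_j$ is distributed as $\Sub_{\eta\tau}(x)$, and $\eta\tau=\lambda$. This proves (b).

For the consequence, extend each algorithm to datasets $R$ of any size as follows. Pad $R$ with copies of a fixed record if $|R|<m$, and then pass on a uniformly random ordered $m$-tuple, drawn without replacement. The tuples drawn from $R$ and $R+e_v$ can be coupled to differ in at most one position. So the extension is $1$-private, and (a) applies.

Condition on no decoy being planted. By a Chernoff bound, each $|R_j|$ is below $m\le\lambda n/2$ with probability at most $e^{-\lambda n/8}\le\beta/k$. The selected positions are independent of the values of the records. Hence, given $|R_j|\ge m$, the $j$th algorithm receives $m$ i.i.d.\ records. A union bound finishes the proof.
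\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
For each part we describe an algorithm on $\Z^U$ that has curvature at most $\eps^2/(2L')$ and fails with probability at most $\beta/2$. Theorem~\ref{thm:main}, with $\beta/2$ in place of $\beta$, then gives the claim.

\emph{Part (a).} Add Gaussian noise with $\sigma=\sqrt{2kL'}/\eps$ to each answer. The curvature is at most $k/\sigma^2=\eps^2/(2L')$. With probability $1-\beta/2$, all $k$ noise values have magnitude at most $\sigma\sqrt{2\ln(4k/\beta)}$. Each decoy is stored as a single weighted record, and their expected number is less than one.

\emph{Part (b).} Let $T=\lfloor2\ln N/\alpha^2\rfloor+1$, so that $T\le3L'/\alpha^2$. If $k\le T$, the error bound of part (a) is already at most $\alpha n$. So assume that $k>T$, and let $\eps_0=\eps/(2\sqrt{TL'})$.

We use the multiplicative weights scheme of \citet{HR10}. Maintain a distribution $D$ on $U$, initially uniform, and a run of the sparse vector algorithm of Lemma~\ref{lem:steps}. On a query $q$, make the following \emph{pass}. For $s=1$ and then $s=-1$, submit the test
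\[
\psi(x)=s\big(\ip qx-n\ip qD\big)-\tfrac34\alpha n.
\]
If neither test fires, answer $n\ip qD$. As soon as a test fires, replace $D$ by the distribution $D'(v)\propto D(v)e^{2\alpha sq(v)}$, start a new sparse vector run, and begin a new pass for the same query. After $T$ firings, stop using the data and answer all queries with $0$.

The answers are determined by the outcomes of at most $T$ sparse vector runs. Including these outcomes in the transcript, the curvature is at most $2T\eps_0^2=\eps^2/(2L')$.

For accuracy, let $\zeta=e^{-\eps_0\alpha n/4}$. Since $\sqrt{TL'}\le\sqrt3L'/\alpha$ and $8\sqrt3<14$, the assumption on $n$ gives $\zeta\le\beta/(10k)$. There are two kinds of bad events.
\begin{itemize}
\item A test with $\psi(x)\le-\alpha n/4$ fires. Given the past, this has probability $w_t/W_t\le\zeta$. Every pass ends in an answer or a firing, so there are at most $2(k+T)\le4k$ tests.
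\item A test with $\psi(x)\ge\alpha n/4$ does not fire. Given the history before a run, the tests of that run form a fixed sequence. By \eqref{eq:svt}, the run continues past the first such test with probability $1/W_t\le\zeta$. There are at most $T\le k$ runs.
\end{itemize}
So with probability at least $1-5k\zeta\ge1-\beta/2$, neither happens. In that case every answer given before the $T$th firing has error less than $\alpha n$.

It remains to show that the $T$th firing does not occur. Let $\mu=x/n$. At each firing we have $s(\ip q\mu-\ip qD)>\alpha/2$. By Fact~\ref{fact:lse},
\[
\mathrm{KL}(\mu\|D)-\mathrm{KL}(\mu\|D')
=2\alpha s\ip q\mu-\ln\sum_vD(v)e^{2\alpha sq(v)}
\ge2\alpha s\big(\ip q\mu-\ip qD\big)-\frac{\alpha^2}2>\frac{\alpha^2}2.
\]
The divergence is nonnegative and starts at most at $\ln N<T\alpha^2/2$. Hence there are fewer than $T$ firings.
\end{proof}

\begin{thebibliography}{99}\small

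\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Chaturvedi et~al.(2023)]{CNN23}
A.~Chaturvedi, H.~L. Nguyen, and T.~Nguyen. Streaming submodular maximization with differential privacy. In \emph{ICML}, 2023.

\bibitem[Cohen et~al.(2023)]{CLNSS23}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023.

\bibitem[Dwork and Roth(2014)]{DR14}
C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

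\bibitem[Dwork et~al.(2010)]{DRV10}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[Feldman and Zrnic(2021)]{FZ21}
V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.

\bibitem[Fitzsimons(2026)]{Fitz26}
J.~Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026. Cited and described from memory; no proof here depends on it.

\bibitem[Ghazi et~al.(2024)]{GKKMS24}
B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In \emph{ICML}, 2024.

\bibitem[Gupta et~al.(2010)]{GLMRT10}
A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. In \emph{SODA}, 2010.

\bibitem[Hardt(2011)]{Hardt11}
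M.~Hardt. \emph{A Study of Privacy and Fairness in Sensitive Data Analysis}. PhD thesis, Princeton University, 2011.

\bibitem[Hardt and Rothblum(2010)]{HR10}
M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[Hardt and Talwar(2010)]{HT10}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[Kairouz et~al.(2015)]{KOV15}
P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.

\bibitem[Lin et~al.(2025)]{LWMW25}
Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. Preprint, 2025.

\bibitem[Liu et~al.(2026)]{LSW26}
H.~Liu, A.~Selvi, and W.~Wiesemann. Mind the gap: Mixtures of Gaussians in approximate differential privacy. arXiv:2605.28078, 2026.

\bibitem[McSherry and Talwar(2007)]{MT07}
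F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Nikolov(2023)]{Nikolov23}
A.~Nikolov. Private query release via the Johnson--Lindenstrauss transform. In \emph{SODA}, 2023.

\bibitem[Nikolov and Ullman(2021)]{NU21}
A.~Nikolov and J.~Ullman. Open problem: Optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.

\bibitem[Sadigurschi and Stemmer(2021)]{SS21}
M.~Sadigurschi and U.~Stemmer. On the sample complexity of privately learning axis-aligned rectangles. In \emph{NeurIPS}, 2021.

\bibitem[Ullman(2013)]{Ullman13}
J.~Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In \emph{STOC}, 2013.

\end{thebibliography}

\appendix

\section{Optimality of the Constant}\label{app:lower}

Let $U$ be a set of $N$ unit vectors in $\R^k$, and consider releasing $\Sum(x)=\sum_vx_vv$. The Gaussian mechanism has curvature $1/\sigma^2$. So for large $k$ and $N$, Theorem~\ref{thm:main} with $\beta=1/4$ gives an $\eps$-private algorithm whose Euclidean error is at most $(1+o(1))\sqrt{2k\ln N}/\eps$ with probability at least $1/2$. We show that no algorithm does better. The proof is a volume argument in the manner of \citet{HT10}, arranged to lose no constant factor.

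\begin{theorem}
For every $\gamma\in(0,1/5)$ there is a $C$ such that the following holds whenever $k\ge2$ and $C\ln k\le\ln N\le k/C$. There is a set $U$ of $N$ unit vectors in $\R^k$ such that, for $\eps\le1$, every $\eps$-private $\B$ with $\Pr[\|\B(x)-\Sum(x)\|\le R]\ge1/2$ for all $x\in\N^U$ has
\[
R\ge(1-5\gamma)\sqrt{2k\ln N}/\eps.
\]
\end{theorem}

\begin{proof}
Let $\rho=(1-\gamma)\sqrt{2\ln N/k}$. Taking $C$ large makes $\rho$ small, and makes $k$ and $k\rho^2$ large.

\emph{The universe.} Let $\theta$ be a unit vector and $v$ a uniformly random unit vector. The density of $\ip\theta v$ on $[-1,1]$ is at least $\frac12(1-u^2)^{k/2}$. Hence, for large $C$,
\[
\Pr\big[\ip\theta v\ge\rho+1/k\big]\ge\frac1{2k}\big(1-(\rho+2/k)^2\big)^{k/2}\ge\frac{N^{-(1-\gamma)}}{2k}.
\]
The sphere has a $(1/k)$-net of size at most $(3k)^k$, and $N^\gamma/(2k)>k\ln(3k)$. By a union bound over the net, $N$ independent vectors have the following property with positive probability: for every unit $\theta$, one of them satisfies $\ip\theta v\ge\rho$. Fix such a set $U$.

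\emph{Approximating a vector by a dataset.} Let $a=1/(\gamma\rho)$. If $\|t\|>a$, then some $v\in U$ has
\[
\|t-v\|\le\sqrt{\|t\|^2-2\rho\|t\|+1}\le\|t\|-\rho+\frac1{2\|t\|}\le\|t\|-(1-\gamma)\rho.
\]
Repeating this step, we find for every $t\in\R^k$ a dataset $d_t$ with $|d_t|\le\|t\|/((1-\gamma)\rho)$ and $\|\Sum(d_t)-t\|\le a$.

\emph{Shifting the error.} Draw $x$ uniformly from $\{0,\dots,M-1\}^U$, and let $\nu$ be the law of $\B(x)-\Sum(x)$. For any dataset $d$, the laws of $x$ and $x+d$ are within total variation distance $|d|/M$. Applying privacy $|d|$ times, for every event $F$ we get
\[
\nu(F)\le\Pr\big[\B(x+d)-\Sum(x+d)\in F\big]+\frac{|d|}M
\le e^{\eps|d|}\,\nu\big(F+\Sum(d)\big)+\frac{|d|}M.
\]

\emph{Comparing volumes.} Let $r=a/\gamma^2$ and $J=\gamma(R+r)/((1-\gamma)\rho)$. For $\|z\|\le R+r$, the choice $d=d_{\gamma z}$ gives
\[
\nu\big(\Ball(z,r)\big)\le e^{\eps J}\,\nu\big(\Ball((1+\gamma)z,\,r+a)\big)+J/M.
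\]
Integrate over these $z$ and divide by the volume of the unit ball. Since $\nu(\Ball(0,R))\ge1/2$,
\[
\tfrac12r^k\le e^{\eps J}(1+\gamma)^{-k}(r+a)^k+(R+r)^kJ/M.
\]
Letting $M\to\infty$ yields $\eps J\ge k\ln(1+\gamma)-k\gamma^2-\ln2\ge(1-2\gamma)\gamma k$. Thus $R+r\ge(1-3\gamma)k\rho/\eps$. Finally $r=1/(\gamma^3\rho)\le\gamma k\rho/\eps$, so $R\ge(1-4\gamma)k\rho/\eps$. Substituting $\rho$ proves the theorem.
\end{proof}

\section{Arbitrary Steps without Subsampling}\label{app:barrier}

The next claim shows that the curvature assumption in Theorem~\ref{thm:main} cannot be replaced by $\eps_0$-privacy of the steps.

\begin{claim}
Let $12\le k\le1/\eps_0$. There are $\eps_0$-private algorithms $\B_1,\dots,\B_k$ on a universe of size $N\le40/\eps_0$ with the following property. Suppose that $\B$ is $\eps$-private, and that for all $j$ and $x$, the $j$th output of $\B(x)$ is within total variation distance $0.01$ of $\B_j(x)$. Then $\eps\ge k\eps_0/640$.
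\end{claim}

\begin{proof}
Let $w=\lceil4/\eps_0\rceil$ and $N=8w$. By Hoeffding's inequality and a greedy choice, there are at least $e^{r/8}$ binary words of length $r$ with pairwise distances greater than $r/4$. So for $i=1,\dots,\lceil e^{k/8}\rceil$ we can pick words $c^i\in\{\pm1\}^k$ at Hamming distances greater than $k/4$, and datasets $x^i\in\{0,1\}^N$ at distances greater than $2w$. Define
\[
f_j(x)=\sum_ic^i_j\cdot\max\{0,\;w-\|x-x^i\|_1\}.
\]
On any pair of neighbors at most one index $i$ contributes, so $f_j$ changes by at most $1$. Let $\B_j$ release $f_j(x)$ with Laplace noise of scale $1/\eps_0$.

On input $x^i$, the sign of the $j$th output of $\B$ differs from $c^i_j$ with probability at most $e^{-4}/2+0.01\le0.02$. Let $F_i$ be the event that fewer than $k/8$ signs differ from $c^i$. By Markov's inequality, $\Pr[\B(x^i)\in F_i]\ge1/2$. Hence $F_i$ has probability at least $e^{-\eps N}/2$ on the empty dataset. The events $F_i$ are disjoint, so $\eps N\ge k/8-\ln2\ge k/16$.
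\end{proof}

\section{Infinite Universes}\label{app:infinite}

For Boolean queries from a known class $\mathcal Q$, the size of the universe can be replaced by a combinatorial parameter. Consider complete binary trees whose internal nodes are labeled by queries from $\mathcal Q$. A record $v$ follows a path from the root, turning according to $q(v)$ at a node labeled $q$. The \emph{dual Littlestone dimension} $d^*$ is the largest depth of such a tree in which every leaf is reached by some record. It is at most $\log_2|U|$, and equals $\lfloor\log_2|U|\rfloor$ for the class of all queries.

We use the following result of \citet{BPS09}. An \emph{expert} is a rule that maps each sequence $q_1,\dots,q_j$ to a bit. For every $k$ there is a set $\mathcal E$ of at most $(k+1)^{d^*}$ experts such that, for all $q_1,\dots,q_k\in\mathcal Q$ and $v\in U$, some expert outputs $q_j(v)$ on $q_1,\dots,q_j$ for every $j\le k$.

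\begin{theorem}
Let $U$ be any set and let $\eps\le1$.
\begin{enumerate}
\item[(a)] If $d^*$ is finite, there is an $\eps$-private algorithm for $k$ adaptive queries from $\mathcal Q$ that, with probability $1-\beta$, returns the true answers plus independent Gaussian noise of standard deviation
\[
\sqrt{2k\big(d^*\ln(k+1)+\ln(2/\beta)\big)}\big/\eps.
\]
\item[(b)] If $d^*\ge k$, and an $\eps$-private algorithm keeps all $k$ errors below $n/2$ with probability $1/2$ on datasets of size $n$, then $n\ge(k-1)\ln2/\eps$.
\end{enumerate}
Thus error $o(k)$ is attainable with pure privacy exactly when $d^*$ is finite.
\end{theorem}

\begin{proof}
(a) Add the experts to the universe, defining the value of the $j$th query on an expert to be its output on $q_1,\dots,q_j$. Run two-sided \RD\ with Gaussian steps, drawing the decoys from $\mathcal E$ only, and with $(k+1)^{d^*}$ in place of $N$. Fix an analyst, a transcript $y$ and a record $v\in U$. These determine the queries, and some expert $u$ agrees with $v$ on all of them. The likelihood of $y$ depends on the input only through the values of the queries, so $P_{x+she_v}(y)=P_{x+she_u}(y)\le e^LP_x(y)$. This is statement (i) in the proof of Lemma~\ref{lem:privacy}. The proofs of (ii) and (iii) are unchanged.

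(b) Fix a tree of depth $k$ as above. For each leaf, take the dataset of $n$ copies of a record that reaches it. An analyst who walks down the tree, comparing each answer with $n/2$, arrives at that leaf with probability at least $1/2$. So on the empty dataset, each of the $2^k$ leaves is reached with probability at least $e^{-\eps n}/2$. These probabilities sum to at most one.
\end{proof}

\end{document}
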